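# Kernel Selection without Labels: Universal Kernels from Maximal Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kothari and Livni showed that on the $n$-dimensional hypercube one kernel can replace all Euclidean kernels, at the cost of a factor polynomial in $n$ in the margin. We show that unlabeled data remove this growth with the dimension, and extend the phenomenon to real inputs.

For any $m$ points of a Hilbert space, one kernel computed from the points alone matches every radial kernel on every labeling, up to a factor $O(\log m)$ in the margin. This is optimal, and a kernel fixed in advance must lose $\Omega(\sqrt m)$. For all Euclidean kernels on a layer of the hypercube the factor is polylogarithmic in $m$. For all Euclidean kernels on the sphere $\mathbb S^d$, and all radial kernels on $\mathbb R^d$, it is $m^{1/(2d)}$ up to logarithms. Each of these universal kernels is computable in polynomial time. The proofs identify universal kernels with maximal inequalities for matrices.

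## 1 Introduction

A kernel method predicts with a function of small norm, and the kernel decides which functions have small norm. In practice one picks a family of kernels and then uses the labels to choose a shape, a degree or a bandwidth. Multiple Kernel Learning (MKL) automates this choice. It is natural to ask how much expressive power the choice adds.

Kothari and Livni [KL19] posed this question for *Euclidean* kernels, which depend only on the norms and the scalar product of their inputs. On $\{0,1\}^n$ they found a *universal* kernel: any function of norm $B$ in any Euclidean kernel has norm $O(n^{3/2}B)$ in the universal one. Their construction adds up the extreme kernels of the Johnson association scheme, so it pays for their number. Over real inputs there are infinitely many extreme kernels. There, [KL19] obtain a learning algorithm by discretization, for Lipschitz kernels that are valid in every dimension.

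This obstacle is real. We show that any kernel fixed in advance loses a factor $\Omega(\sqrt m)$ against the Gaussian kernels on some set of $m$ real numbers. Up to a constant, this is no better than the kernel that memorizes the points.

Our main result is that the obstacle disappears once the kernel may depend on the *unlabeled* points. Take any $m$ points on a sphere of dimension at least $\log m$, or in a layer of any hypercube. One kernel then contains the unit balls of all Euclidean kernels in a ball of radius $\operatorname{polylog}m$. The inclusion is exact. It needs no bound on the degree, the Lipschitz constant or the aspect ratio of the data. In lower dimensions we determine the optimal exponent of $m$. For the family containing all Gaussian, Laplace and Matérn kernels we determine the optimal factor, $\Theta(\log m)$.

There are two consequences. First, one representation, learned without labels, serves all tasks at once, even if each task has its own best kernel. Second, lower bounds for a fixed kernel extend to kernel selection performed on top of an *arbitrary* representation of the input.

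The method is to read "one matrix dominates a family of matrices" as a maximal inequality. From this viewpoint, adding up the extreme kernels bounds a supremum by a sum. We replace that step with analogues of the maximal ergodic theorem and the spherical maximal theorem.

### 1.1 Related Work

MKL goes back to [LCB+04]. Generalization bounds were obtained for finitely many base kernels in [CMR10], for families of finite pseudo-dimension in [SB06], and for Gaussian mixtures in [YC10]. Algorithms that optimize over the spectral measure of an invariant or radial kernel appear in [BZZ18, KYNX20], with guarantees that assume bounded frequencies. All these works use the labels to choose the kernel. Label-free choices, such as the local scaling of [ZP04], are common in practice, but we know of no inclusion theorem for them. The closest earlier result is the universal kernel of [KL19].

Our tools come from harmonic analysis. Lemma 3 is a version of Yeadon's maximal ergodic inequality [Yea77], which we prove through a matrix form of the classical obstacle problem. Lemma 2 is an elementary counterpart of the interpolation theorem of Junge and Xu [JX07]. Separating an average from an oscillating remainder follows Stein's spherical maximal theorem [Ste76] and its hypercube analogue [HKS14]. Appendix B uses Stein's martingale treatment of imaginary powers [Ste70] and Cowling's Mellin transform argument [Cow83].

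We have not seen these inequalities applied to kernel selection. Once the link is made, [JX07] yields a factor $m^{o(1)}$ for Gaussians, and the spherical theorem of Hong [Hon20] yields $m^{1/(2d)+o(1)}$ on $\mathbb R^d$ for fixed $d\ge3$. Those theorems concern semigroups and actions of $\mathbb R^d$. They do not cover the extreme kernels of the sphere or of the Johnson scheme.

## 2 Problem Setup and Notations

A *kernel* is a real positive semidefinite function with $k(x,x)\le1$. We write $H_k(B)$ for the ball of radius $B$ in its reproducing kernel Hilbert space. On a finite set with Gram matrix $K$,
$$H_k(B)=\{K^{1/2}w:\|w\|\le B\}=\{f: ff^\top\preceq B^2K\}.$$
For a family $\mathcal K$ of kernels, put $\mathcal J_{\mathcal K}(B)=\bigcup_{k\in\mathcal K}H_k(B)$.

**Definition 1 (Kernel families).** Let $\mathbb S^d\subset\mathbb R^{d+1}$ be the unit sphere, and let $S_{p,n}$ be the set of points of $\{0,1\}^n$ with $p$ ones.

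- $\mathcal E(\mathbb S^d)$ and $\mathcal E(S_{p,n})$ consist of all continuous kernels $g(\langle x,y\rangle)$ on these domains. These are the Euclidean kernels there.
- $\mathcal R(\mathbb R^d)$ consists of all continuous kernels $g(\|x-y\|)$ on $\mathbb R^d$.
- $\mathcal G$ consists of all continuous kernels $g(\|x-y\|)$ on an infinite-dimensional Hilbert space.

**Definition 2 (Universal kernel).** A kernel $k^*$ on a finite set $S$ is *universal for $\mathcal K$ with stretch $\Lambda$* if, as functions on $S$,
$$\mathcal J_{\mathcal K}(B)\subseteq H_{k^*}(\Lambda B)\quad\text{for all }B.$$
Equivalently, $K\preceq\Lambda^2K^*$ for the Gram matrix $K$ of every member of $\mathcal K$. The least possible stretch is $\Lambda(\mathcal K,S)$.

The identity matrix has stretch at most $\sqrt{|S|}$ for every family.

Throughout, $C$ and $c$ are positive absolute constants and logarithms are binary. We write $\circ$ for the entrywise product, $J$ for the all-ones matrix, and $\|\cdot\|_q$ for the Schatten norm. A *correlation matrix* is positive semidefinite with unit diagonal. Running times are measured in the bit length of rational inputs.

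## 3 Main Results

Our first theorem covers all Euclidean kernels on spheres and layers, and all radial kernels in a given dimension. It is proved in Appendix A.

**Theorem 1.** *Let $S$ be any set of $m\ge2$ points in the domain of $\mathcal K$.*

1. *If $\mathcal K$ is $\mathcal E(\mathbb S^d)$ or $\mathcal R(\mathbb R^d)$ with $d\ge2$, there is a universal kernel on $S$ with stretch $C\,m^{1/(2d)}\log^5m$.*
2. *If $\mathcal K=\mathcal E(S_{p,n})$, there is a universal kernel on $S$ with stretch $C\log^5m$.*

*The constant does not depend on $d$, $n$ or $p$. The kernel is computed from $S$ in deterministic polynomial time.*

The universal kernel need not be Euclidean. We have not optimized the exponent $5$. When $S$ is an entire layer, the construction of [KL19] has the smaller stretch.

### 3.1 Corollaries and Improvements

#### 3.1.1 The optimal stretch for Gaussian mixtures

The family $\mathcal G$ contains the Gaussian, Laplace, Matérn and inverse multiquadric kernels, with all values of their parameters. For this family our bound is sharp. The proof is in Appendix B.

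**Theorem 2.** *Any $m\ge2$ points of a Hilbert space carry a universal kernel for $\mathcal G$ with stretch $C\log m$. It is computable in deterministic polynomial time.*

#### 3.1.2 Inputs of different norms

**Corollary 1.** *Let $|S|=m\ge2$.*

1. *Suppose $S\subseteq\{0,1\}^n$ meets $\nu$ layers. The optimal stretch on $S$ for all Euclidean kernels on the hypercube lies between $\sqrt\nu$ and $C\sqrt\nu\log^5m$.*
2. *For any $S\subset\mathbb R^n$, the kernels $\sum_\ell a_\ell\langle x,y\rangle^\ell$ on $S$ with $a_\ell\ge0$ have a universal kernel with stretch $C\log^5m$.*

*Proof.* (1) A positive semidefinite matrix with $\nu$ diagonal blocks is at most $\nu$ times its block diagonal part. Apply Theorem 1 to each block. For the lower bound, keep one point from each layer. Every matrix $\varepsilon\varepsilon^\top$ with $\varepsilon\in\{\pm1\}^\nu$ is then Euclidean. A matrix $M$ dominating all of them has $\varepsilon^\top M^{-1}\varepsilon\le1$. Averaging gives $\operatorname{tr}M^{-1}\le1$, so $\operatorname{tr}M\ge\nu^2$.

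(2) Rescale so that the longest point has norm $1$, which gives $\sum a_\ell\le1$. Complete each point to a unit vector using a new coordinate of its own. This changes the Gram matrices only by increasing their diagonals. Apply Theorem 1 with $d\ge m$. ∎

#### 3.1.3 Features and learning beyond the sample

Let $\mathcal K$ be a family covered by Theorem 1 or 2, and let $\Lambda_m$ be the stretch guaranteed there. The next result, proved in Appendix C, handles points that have not yet been seen.

**Theorem 3.** *Let $\mathcal D$ be any distribution over examples.*

1. *From unlabeled examples $z_1,\dots,z_{m-1}$ one obtains a feature map $\Phi$ into $\mathbb R^{m-1}$, computable in polynomial time, such that every $f\in\mathcal J_{\mathcal K}(B)$ satisfies*
$$\mathbb E_{z,x}\Big(f(x)-\sum_i f(z_i)\Phi_i(x)\Big)^2\le\frac{\Lambda_m^2B^2}{m}.$$
2. *For every convex $L$-Lipschitz loss, a polynomial time learner with $m$ examples has expected excess risk at most $L\Lambda_mB/\sqrt m$ over $\mathcal J_{\mathcal K}(B)$.*

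For $\mathcal G$ and for layers, root mean square error $\epsilon$ is therefore reached with $\tilde O(B^2/\epsilon^2)$ features. Up to logarithms, this is the worst-case number for a single known kernel. In dimension $d$ the number is $\tilde O\big((B/\epsilon)^{2d/(d-1)}\big)$.

#### 3.1.4 Limitations

The bounds above are tight, and the dependence on the data is necessary. The proof is in Appendix D.

**Theorem 4.**

1. *There are $m$ points on a line with $\Lambda(\mathcal G,S)\ge c\log m$.*
2. *For $\mathcal K=\mathcal R(\mathbb R^d)$ and for $\mathcal K=\mathcal E(\mathbb S^d)$, there are $m$ points with $\Lambda(\mathcal K,S)\ge c\,d^{-3/4}m^{1/(2d)}$.*
3. *Under the uniform distribution on $\mathbb S^d$, any random feature map whose span approximates each $f\in\mathcal J_{\mathcal E(\mathbb S^d)}(1)$ with mean square error $\epsilon^2\le1/4$ has $\Omega_d(\epsilon^{-2d/(d-1)})$ features.*
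4. *For every kernel on $[0,1]$ and every even $m$, there are $m$ points on which its stretch for $\mathcal G$ is at least $\sqrt m/4$.*

Our upper bounds also limit kernel selection itself. The following is Theorem 2 applied to the image of $\varphi$, which has at most $2^n$ points.

**Corollary 2.** *Let $\varphi$ be any map from $\{0,1\}^n$ to a Hilbert space. There is one kernel on $\{0,1\}^n$ whose ball of radius $CnB$ contains the ball of radius $B$ of $k(\varphi(x),\varphi(y))$ for every $k\in\mathcal G$.*

So a norm lower bound for all fixed kernels survives, up to a factor $O(n)$, when the learner first chooses any representation and then tunes a radial kernel to each target. The corresponding transfer in [KL19] concerns the identity representation.

## 4 Technical Overview

**Reduction to a common subspace.** By duality we may fix a distribution on the points and dominate the kernel operators by one operator of small trace. It suffices to find, for each $s$, one subspace of small codimension on which all these operators are at most $s$. For a single kernel, principal component analysis gives codimension $1/s$. The difficulty is that on an arbitrary set of points the operators do not commute.

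**Averages of kernels.** The three-term recurrence for the extreme kernels describes a birth and death chain on the degree. We average the kernels according to the time that this chain spends at each degree. The solution of one convex program controls all these averages at once, with codimension $1/s$.

**From averages to individual kernels.** For close points, an entry of the Gram matrix varies slowly with the degree, so it can be recovered from nearby degrees. For distant points, the entry is small. Balancing these two effects gives the exponent $1/(2d)$. On a layer the decay is exponential, and only logarithms remain.

**The sharp bound.** The argument for averages handles the kernels $1/(1+t\|x-y\|^2)$ with stretch $O(\log m)$. Their differences from the Gaussians are combinations of imaginary powers of the distance. A martingale inequality shows that these contribute a lower order term.

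## 5 Background

### 5.1 Extreme kernels

Let $T$ be the first coordinate of a uniform unit vector in $\mathbb R^d$, where $d\ge2$. A *mixture* has nonnegative weights of total mass at most $1$.

**Fact 1 ([Sch38, Sch42]).** The members of $\mathcal G$ are the mixtures of Gaussians $e^{-\lambda\|x-y\|^2}$, $\lambda\ge0$. The members of $\mathcal R(\mathbb R^d)$ are the mixtures of $\mathbb E\,e^{\mathrm i\lambda\|x-y\|T}$, $\lambda\ge0$. The members of $\mathcal E(\mathbb S^d)$ are the mixtures of $P_\ell(\langle x,y\rangle)$, $\ell=0,1,\dots$, where
$$P_\ell(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,T\big)^\ell. \tag{1}$$

These normalized Gegenbauer polynomials satisfy $P_\ell'(1)=\ell(\ell+d-1)/d$ and
$$(2\ell+d-1)\,tP_\ell=(\ell+d-1)P_{\ell+1}+\ell P_{\ell-1}. \tag{2}$$
The spherical harmonics of degree $\ell$ form a space of dimension $D_\ell=\binom{\ell+d-1}{d-1}+\binom{\ell+d-2}{d-1}$. Its reproducing kernel under the uniform distribution is $D_\ell P_\ell$.

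**Fact 2 (Johnson scheme; [Del73], [KLS10, §9.5]).** Let $p\le q=n-p$. The members of $\mathcal E(S_{p,n})$ are the mixtures of $\omega_0,\dots,\omega_p$, the eigenspace projections scaled to have unit diagonal. These are Hahn polynomials in $j=p-\langle x,y\rangle$. For $\ell<p$,
$$j\,\omega_\ell=b_\ell(\omega_\ell-\omega_{\ell+1})+c_\ell(\omega_\ell-\omega_{\ell-1}),$$
$$b_\ell=\frac{(n+1-\ell)(q-\ell)(p-\ell)}{(n+1-2\ell)(n-2\ell)},\qquad c_\ell=\frac{\ell(q+1-\ell)(p+1-\ell)}{(n+2-2\ell)(n+1-2\ell)}.$$

The $\ell$-th eigenspace contains $y\mapsto\prod_{k\le\ell}(y_{u_k}-y_{v_k})$ for any $2\ell$ distinct indices. Averaging over the permutations that fix $x$ gives
$$\omega_\ell(x,y)=\mathbb E[\xi_1\cdots\xi_\ell],\qquad \xi_k=y_{u_k}-y_{v_k}. \tag{3}$$
Here the $u_k$ are drawn without replacement from the support of $x$. The $v_k$ are drawn in the same way, independently, from its complement.

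### 5.2 Two inequalities

**Fact 3 ([EMN94, Theorem 1]).** Let $\alpha\ge0$, and let $p_\ell$ be the orthonormal polynomials for the weight $(1-t^2)^\alpha$ on $[-1,1]$. Then $(1-t^2)^{\alpha+1/2}p_\ell(t)^2\le C(1+\alpha)$.

**Fact 4 ([Ran02]).** Let $1<q\le2$, let $X_0,\dots,X_N$ be a martingale of complex matrices, and let $|\theta_k|\le1$ be scalars. Then
$$\Big(\mathbb E\Big\|\sum_k\theta_k(X_k-X_{k-1})\Big\|_q^q\Big)^{1/q}\le\frac C{q-1}\big(\mathbb E\|X_N\|_q^q\big)^{1/q}.$$

## References

- [BZZ18] B. Bullins, C. Zhang, Y. Zhang. Not-so-random features. ICLR 2018.
- [CMR10] C. Cortes, M. Mohri, A. Rostamizadeh. Generalization bounds for learning kernels. ICML 2010.
- [Cow83] M. Cowling. Harmonic analysis on semigroups. Ann. of Math. 117, 1983.
- [Del73] P. Delsarte. An algebraic approach to the association schemes of coding theory. Philips Res. Rep. Suppl. 10, 1973.
- [EMN94] T. Erdélyi, A. Magnus, P. Nevai. Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials. SIAM J. Math. Anal. 25, 1994.
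- [HKS14] A. Harrow, A. Kolla, L. Schulman. Dimension-free $L_2$ maximal inequality for spherical means in the hypercube. Theory of Computing 10, 2014.
- [Hon20] G. Hong. Non-commutative ergodic averages of balls and spheres over Euclidean spaces. Ergodic Theory Dynam. Systems 40, 2020.
- [JX07] M. Junge, Q. Xu. Noncommutative maximal ergodic theorems. J. Amer. Math. Soc. 20, 2007.
- [KL19] P. Kothari, R. Livni. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. arXiv:1902.04782.
- [KLS10] R. Koekoek, P. Lesky, R. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their $q$-Analogues.* Springer, 2010.
- [KYNX20] M. Badiei Khuzani, Y. Ye, S. Napel, L. Xing. A mean-field theory for learning the Schönberg measure of radial basis functions. arXiv:2006.13330.
- [LCB+04] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, M. Jordan. Learning the kernel matrix with semidefinite programming. JMLR 5, 2004.
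- [Ran02] N. Randrianantoanina. Non-commutative martingale transforms. J. Funct. Anal. 194, 2002.
- [SB06] N. Srebro, S. Ben-David. Learning bounds for support vector machines with learned kernels. COLT 2006.
- [Sch38] I. Schoenberg. Metric spaces and completely monotone functions. Ann. of Math. 39, 1938.
- [Sch42] I. Schoenberg. Positive definite functions on spheres. Duke Math. J. 9, 1942.
- [Ste70] E. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton, 1970.
- [Ste76] E. Stein. Maximal functions: spherical means. PNAS 73, 1976.
- [YC10] Y. Ying, C. Campbell. Rademacher chaos complexities for learning the kernel problem. Neural Computation 22, 2010.
- [Yea77] F. Yeadon. Ergodic theorems for semifinite von Neumann algebras I. J. London Math. Soc. 16, 1977.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
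- [ZP04] L. Zelnik-Manor, P. Perona. Self-tuning spectral clustering. NIPS 2004.

## A Proof of Theorem 1

We first prove a maximal inequality for abstract sequences of matrices. We then check its hypotheses on the sphere and on a layer, and give the algorithm.

### A.1 Reduction to a common subspace

Matrices are indexed by $S$. For a probability vector $\mu$ on $S$ with positive entries, put
$$\rho_{xy}=\sqrt{\mu_x\mu_y},\qquad \widetilde K=K\circ\rho .$$
The map $K\mapsto\widetilde K$ is an invertible congruence, so it preserves the semidefinite order. It sends correlation matrices to matrices of trace $1$. Also,
$$\|\widetilde E\|_{\rm op}^2\le\|\widetilde E\|_2^2=\sum_{x,y}\mu_x\mu_y|E_{xy}|^2\le\max_{x,y}|E_{xy}|^2. \tag{4}$$
We say that $X\le s$ *on a subspace* $W$ if $\alpha^\top X\alpha\le s$ for all unit vectors $\alpha\in W$.

**Lemma 1.** $\Lambda(\mathcal K,S)^2=\sup_\mu\,\inf\{\operatorname{tr}X: X\succeq\widetilde K\text{ for all }K\in\mathcal K\}$.

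*Proof.* Let $\mathcal M$ be the convex set of matrices that dominate $\mathcal K$. By the minimax theorem,
$$\Lambda^2=\inf_{M\in\mathcal M}\max_xM_{xx}=\max_\mu\inf_{M\in\mathcal M}\sum_x\mu_xM_{xx}.$$
Since $M_{xx}\ge0$, mixing $\mu$ with a little of the uniform distribution shows that positive $\mu$ give the same supremum. Substitute $X=\widetilde M$. ∎

**Lemma 2.** *Let $k_0=\lceil\log m\rceil$. Suppose that for each $1\le k\le k_0$ there is a subspace of codimension at most $n_k$ on which $\widetilde K\le2^{-k}$ for all $K\in\mathcal K$. Then some $X$ dominates all $\widetilde K$ and satisfies*
$$\operatorname{tr}X\le(k_0+1)\Big(1+2\sum_{k\le k_0}2^{-k}\min(n_k,m)\Big).$$

*Proof.* Let $W_k$ be the intersection of the first $k$ subspaces, with $W_0=\mathbb R^S$. Note that $\widetilde K\le1$ on $W_0$. For $k\le k_0$, let $\Pi_k$ project onto $W_{k-1}\ominus W_k$. Its rank is at most $\min(n_k,m)$. Let $\Pi_{k_0+1}$ project onto $W_{k_0}$. By Cauchy–Schwarz,
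$$\widetilde K\preceq(k_0+1)\sum_k\Pi_k\widetilde K\Pi_k\preceq(k_0+1)\sum_k2^{1-k}\Pi_k .$$
Take $X$ to be the right side. ∎

### A.2 A maximal inequality for averages

Put $\psi_{xy}=\frac12\|x-y\|^2$. Functions of $\psi$ are taken entrywise, so $e^{-t\psi}$ is a correlation matrix for $t\ge0$.

**Definition 3 (Mean).** A correlation matrix $F$ is a *mean* if $\psi\circ F=\gamma(J-K)$ for some $\gamma>0$ and some $K\succeq0$.

**Lemma 3.** *For each $s>0$ there is a subspace of codimension at most $1/s$ on which $\widetilde F\le s$ for every mean $F$.*

*Proof.* Let $S'=\{x:\mu_x<s\}$. We consider only vectors supported on $S'$, which costs codimension at most $\mu(S\setminus S')/s$. Restrict all matrices to $S'$, and minimize
$$\tfrac12\sum_{x,y}\psi_{xy}U_{xy}^2+s\operatorname{tr}U-\operatorname{tr}(\rho U)\qquad\text{over }U\succeq0 .$$
A minimizer $U$ exists. Indeed, each off-diagonal entry has a positive quadratic coefficient, and each diagonal entry is nonnegative and has linear coefficient $s-\mu_x>0$. The optimality conditions are
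$$Z:=\psi\circ U+sI-\rho\succeq0,\qquad ZU=0 .$$

Let $F$ be a mean. By the Schur product theorem, $F\circ Z\succeq0$ and $K\circ U\succeq0$. Hence
$$\widetilde F\preceq sI+\gamma(U-K\circ U)\preceq sI+\gamma U,$$
so $\widetilde F\le s$ on $\ker U$.

Let $\Pi$ project onto the range of $U$. The matrix $e^{-t\psi}\circ U$ is positive semidefinite with trace $\operatorname{tr}U$. Thus $\operatorname{tr}\Pi(e^{-t\psi}\circ U)\le\operatorname{tr}U$, with equality at $t=0$. Differentiating gives $\operatorname{tr}\Pi(\psi\circ U)\ge0$. Since $Z\Pi=0$,
$$s\operatorname{rank}U=\operatorname{tr}(\Pi\rho)-\operatorname{tr}\Pi(\psi\circ U)\le\mu(S').$$
The two codimensions add up to at most $1/s$. ∎

### A.3 From averages to individual kernels

Let $(\omega_\ell)_{0\le\ell\le\ell_{\max}}$ be correlation matrices, where $\ell_{\max}$ may be infinite. Write $\nabla\omega_\ell=\omega_{\ell+2}-\omega_\ell$. For $N=1,2,4,\dots$ with $N\le\ell_{\max}$, put
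$$I_N=\{\ell\le\ell_{\max}:N/2\le\ell<2N\},\qquad A_N=\frac1N\sum_{\ell\in I_N}\omega_\ell .$$

**Definition 4 (Regular sequence).** Fix a large absolute constant $C_0$. The sequence is *regular of order $a\ge1/2$* if there are numbers $h_{xy}=h_{yx}\ge0$ such that:

- **(R1)** $|\nabla^k\omega_\ell(x,y)|\le(C_0kh_{xy})^k$ whenever $k\ge1$ and $\ell+2k\le\ell_{\max}$.
- **(R2)** $|\omega_\ell(x,y)|\le\big(C_0a^2/(\ell h_{xy})\big)^a$.
- **(R3)** If $8N\le\ell_{\max}$, then $A_N\preceq C_0F$ for some mean $F$.

We need weights that recover a polynomial from its values on one side of a point.

**Lemma 4.** *For integers $r,w\ge1$ there are weights $\kappa_w(0),\dots,\kappa_w(w-1)$ with $|\kappa_w(i)|\le16r^2/w$, such that $\sum_i\kappa_w(i)Q(i)=Q(0)$ for every polynomial $Q$ of degree below $r$.*

*Proof.* If $w\le16r^2$, put weight $1$ at $0$. Otherwise let $M=\max_{[0,w-1]}|Q|$. Markov's inequality gives $|Q'|\le2r^2M/(w-1)$. So $|Q|\ge M/2$ on a subinterval of length $(w-1)/(4r^2)$, which contains at least $w/(8r^2)$ integers. Therefore $|Q(0)|\le\frac{16r^2}w\sum_i|Q(i)|$. The Hahn–Banach theorem gives the weights. ∎

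**Lemma 5.** *Let the sequence be regular of order $a$, and let $0<s\le1/2$. There is a subspace of codimension at most*
$$Ca^2\,s^{-1-1/(2a)}\log^6(1/s)$$
*on which $\widetilde\omega_\ell\le s$ for all $\ell$.*

*Proof.* Let $r=\lceil C_1\log(1/s)\rceil$ for a large constant $C_1$. For $N\le\ell<2N$ and $R\ge4$, put
$$V_R\,\omega_\ell=\sum_{i<w}\kappa_w(i)\,\omega_{\ell-2i},\qquad w=\lceil N/R\rceil .$$
All indices in this sum lie in $I_N$. The weights satisfy
$$\max|\kappa_w|\le Cr^2R/N,\qquad\sum|\kappa_w|\le Cr^2,\qquad\sum\kappa_w^2\le Cr^4R/N. \tag{5}$$

Call the entry $(x,y)$ *near for $(N,R)$* if $Nh_{xy}\le R/(2eC_0)$, and *far* otherwise. Consider a near entry. By Newton's formula and (R1), the sequence $i\mapsto\omega_{\ell-2i}(x,y)$, $i<w$, differs from a polynomial of degree below $r$ by at most
$$\binom{w-1}{r}(C_0rh_{xy})^r\le(eC_0Nh_{xy}/R)^r\le2^{-r}.$$
Hence
$$|V_R\,\omega_\ell-\omega_\ell|\le Cr^22^{-r}\quad\text{on near entries}. \tag{6}$$
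With $C_2=4eC_0^2$, condition (R2) gives
$$|\omega_{\ell'}|\le(C_2a^2/R)^a\quad\text{on far entries, for }\ell'\in I_N. \tag{7}$$

Set $R_0=C_2a^2s^{-1/(2a)}\ge4$ and $R_k=2^kR_0$. Decompose
$$\omega_\ell=V_{R_0}\omega_\ell+\sum_{k=0}^{2r-1}(V_{R_{k+1}}-V_{R_k})\,\omega_\ell+(\omega_\ell-V_{R_{2r}}\omega_\ell).$$
By (5)–(7) and $a\ge1/2$, every entry of the last term is at most $Cr^22^{-r}$ in absolute value.

Let $\omega^{N,k}_{\ell'}$ be $\omega_{\ell'}$ with the entries that are near for $(N,R_k)$ set to zero. Put $E_{\ell,k}=(V_{R_{k+1}}-V_{R_k})\,\omega_\ell^{N,k}$. An entry that is near for $R_k$ is also near for $R_{k+1}$. So (6) yields
$$\omega_\ell=V_{R_0}\omega_\ell+\sum_{k<2r}E_{\ell,k}+E'_\ell,$$
where the entries of $E'_\ell$ are bounded by $Cr^32^{-r}\le s$. By (4), $\|\widetilde E'_\ell\|_{\rm op}\le s$. We bound the other two terms on suitable subspaces.

*The first term.* Since each $\omega_{\ell'}\succeq0$, (5) gives $V_{R_0}\omega_\ell\preceq Cr^2R_0A_N$. Apply Lemma 3 with threshold $cs/(r^2R_0)$. By (R3), this handles all $N$ with $8N\le\ell_{\max}$ at once. At most three other values of $N$ occur. For these, $\operatorname{tr}\widetilde A_N\le2$, and we discard the eigenvectors with eigenvalues above the same threshold. We treat $\widetilde\omega_0$ likewise. The first term then contributes at most $s$ on a subspace of codimension at most $Cr^2R_0/s$.

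*The sum.* By (5) and Cauchy–Schwarz, $\|\widetilde E_{\ell,k}\alpha\|^2\le\alpha^\top G_k\alpha$ for all $\ell$ and $\alpha$, where
$$G_k=Cr^4R_k\sum_N\frac1N\sum_{\ell'\in I_N}\big(\widetilde\omega^{N,k}_{\ell'}\big)^2$$
and the square is a matrix square. Fix an entry. Along the dyadic $N$ for which it is far, the squared bound from (R2) decreases geometrically, with ratio $2^{-2a}\le1/2$. So (4) and (7) give
$$\operatorname{tr}G_k\le Cr^4R_k(C_2a^2/R_k)^{2a}\le Cr^4R_0\,s .$$
The last step uses $2a\ge1$.

Discard the eigenvectors of $G=\sum_{k<2r}G_k$ with eigenvalues above $s^2/(2r)$. There are at most $Cr^6R_0/s$ of them. A unit vector $\alpha$ orthogonal to them satisfies
$$\sum_k\|\widetilde E_{\ell,k}\alpha\|\le\sqrt{2r\,\alpha^\top G\alpha}\le s .$$

On the intersection of the two subspaces, $\widetilde\omega_\ell\le3s$ for all $\ell$. Replace $s$ by $s/3$. ∎

### A.4 Regularity of the extreme kernels

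Both of our sequences have $\omega_0=J$ and satisfy a recurrence
$$\psi\circ\omega_\ell=b_\ell(\omega_\ell-\omega_{\ell+1})+c_\ell(\omega_\ell-\omega_{\ell-1}),\qquad b_\ell>0,\ c_\ell\ge0,\ c_0=0 .$$
Given $N$, define $\tau_{4N}=0$ and $b_\ell\tau_\ell=1+c_{\ell+1}\tau_{\ell+1}$ for $0\le\ell<4N$. Telescoping gives
$$\psi\circ\sum_{\ell<4N}\tau_\ell\,\omega_\ell=\sum_{\ell<4N}(\omega_\ell-\omega_{\ell+1})=J-\omega_{4N}. \tag{8}$$
Thus $\sum\tau_\ell\omega_\ell/\sum\tau_\ell$ is a mean. To verify (R3), it suffices to show that
$$\tau_\ell\Big/\sum_{i<4N}\tau_i\ge c/N\qquad\text{for }\ell\in I_N. \tag{9}$$

**Lemma 6.** *On $\mathbb S^d$, the sequence $\omega_\ell(x,y)=P_\ell(\langle x,y\rangle)$ is regular of every order $a\in\{\frac12,1,\frac32,\dots,\frac{d-1}2\}$.*

*Proof.* Write $t=\langle x,y\rangle$, $\sigma=\sqrt{1-t^2}$ and $z=t+\mathrm i\sigma T$. Set $h=\sigma^2+\sigma/\sqrt d$.

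(R1). By (1), $\nabla^kP_\ell=\mathbb E\,z^\ell(z^2-1)^k$. We have $|z|\le1$ and $|z^2-1|\le2\sigma^2+2\sigma|T|$. Since $(\mathbb E|T|^k)^{1/k}\le C\sqrt{k/d}$, the bound follows.

(R2). Put $k=2a+1\le d$, and let $P^{(k)}_\ell$ be the polynomial for $\mathbb S^k$. Its squared norm for the weight $(1-t^2)^{(k-2)/2}$ is at most $2/D^{(k)}_\ell$, and $D^{(k)}_\ell\ge(\ell/k)^{k-1}$. Fact 3 gives
$$|P^{(k)}_\ell(t)|\le\big(Ca/(\ell\sigma)\big)^a .$$

Write $T=\varrho T'$, where $\varrho$ is the length of the first $k$ coordinates of the random unit vector. Then $T'$ is independent of $\varrho$ and is the first coordinate of a uniform unit vector in $\mathbb R^k$. Given $\varrho$, we have $z=\beta(t'+\mathrm i\sigma'T')$ with $0<\beta\le1$, $t'^2+\sigma'^2=1$ and $\sigma'\ge\sigma\varrho$. Therefore
$$|P_\ell(t)|\le\big(Ca/(\ell\sigma)\big)^a\,\mathbb E\varrho^{-a}.$$
Let $g_k$ be a standard Gaussian vector in $\mathbb R^k$. Then
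$$\mathbb E\varrho^{-a}=\frac{\mathbb E\|g_k\|^{-a}}{\mathbb E\|g_d\|^{-a}}\le Cd^{a/2}.$$
Here the numerator equals $2^{-a/2}\Gamma(\frac{a+1}2)/\Gamma(a+\frac12)\le C$, and Jensen's inequality bounds the denominator. So
$$|P_\ell(t)|\le\big(Ca\sqrt d/(\ell\sigma)\big)^a .$$

If $\sigma\sqrt d\le10\sqrt a$, then $h\le C\sqrt a\,\sigma/\sqrt d$, and (R2) follows. Otherwise $d>100a$ and $h\le2\sigma^2$. In this case we use
$$|z|^\ell\le e^{-\ell\sigma^2(1-T^2)/2}\le\Big(\frac{2a}{\ell\sigma^2(1-T^2)}\Big)^a .$$
The density of $T$ is proportional to $(1-u^2)^{(d-3)/2}$, and $\int_{-1}^1(1-u^2)^b\,du\asymp b^{-1/2}$ for $b\ge1$. Hence $\mathbb E(1-T^2)^{-a}\le C$, and (R2) follows again.

(R3). Here $\psi=1-t$. By (2), $b_\ell=\frac{\ell+d-1}{2\ell+d-1}$ and $c_\ell=\frac\ell{2\ell+d-1}$. Solving the recursion for $\tau$ gives
$$\frac{\tau_\ell}{2\ell+d-1}=\begin{cases}\displaystyle\frac1{d-2}\Big(1-\prod_{i=\ell}^{4N-1}\frac{i+1}{i+d-1}\Big),&d\ge3,\\[2mm] \displaystyle\sum_{i=\ell}^{4N-1}\frac1{i+1},&d=2.\end{cases}$$
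For $\ell<2N$ the product is at most $\frac{\ell+1}{4N+1}\le\frac12$, and the sum is at least $\frac12$. So both expressions are at least $1/(2d)$.

Equation (8) is a polynomial identity in $t$. Differentiating it at $t=1$ gives
$$\sum_i\tau_i=P_{4N}'(1)=4N(4N+d-1)/d .$$
For $\ell\in I_N$, the ratio in (9) is therefore at least $1/(32N)$. ∎

**Lemma 7.** *For $1\le p\le q=n-p$, the sequence $\omega_0,\dots,\omega_p$ on $S_{p,n}$ is regular of every order $a\ge1/2$.*

*Proof.* Here $\psi_{xy}=j$. The point $y$ differs from $x$ on a fraction $j/p$ of the support of $x$, and on a fraction $j/q$ of its complement. Set $h=\min(j/p,\,1-j/q)$.

(R1). By (3) and exchangeability,
$$\nabla^k\omega_\ell=\mathbb E\Big[\xi_1\cdots\xi_\ell\prod_{i=1}^k(\xi_{\ell+2i-1}\xi_{\ell+2i}-1)\Big].$$
If $h=j/p$, call a coordinate *exceptional* when $x$ and $y$ differ there. Otherwise, call it exceptional when they agree. In both cases, at most a fraction $h$ of the support, and of its complement, is exceptional.

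Each of the $k$ factors is bounded by $2$, and vanishes unless one of its four draws is exceptional. Any $k$ specified draws are all exceptional with probability at most $h^k$. Thus $|\nabla^k\omega_\ell|\le(8h)^k$.

(R2). Let $A$ be the set of $k\le\ell$ for which $x$ and $y$ differ at $u_k$. Define $A'$ in the same way using $v_k$. The product in (3) vanishes unless $A=A'$.

The variables $|A|$ and $\ell-|A'|$ are hypergeometric with means at least $\ell h$. By the Chernoff bound, each is at most $\ell h/2$ with probability at most $e^{-\ell h/8}$. If neither event occurs, then, given the two sizes, $A=A'$ has probability at most $1/\binom\ell{|A|}\le2^{-\ell h/2}$ when the sizes agree, and $0$ otherwise. Hence
$$|\omega_\ell|\le3e^{-\ell h/8}\le3\big(8a/(\ell h)\big)^a,$$
which gives (R2).

(R3). For $\ell<4N\le p/2$, Fact 2 gives $p/4\le b_\ell\le2p$ and
$$\frac{c_{\ell+1}}{b_\ell}=\frac{(\ell+1)(n+1-2\ell)}{(n-1-2\ell)(n+1-\ell)}\le\frac12 .$$
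Downward induction gives $1/(2p)\le\tau_\ell\le8/p$, which implies (9). ∎

### A.5 From the sphere to $\mathbb R^d$

**Lemma 8.** *The supremum of $\Lambda(\mathcal R(\mathbb R^d),S)$ over sets of $m$ points is at most the corresponding supremum for $\mathcal E(\mathbb S^d)$.*

*Proof.* Map $x\in S$ to $(\eta x,\sqrt{1-\eta^2\|x\|^2})\in\mathbb S^d$. Fix $\lambda$, take $\ell=\lfloor\lambda/\eta\rfloor$, and let $\eta\to0$. By (1), the Gram matrix of $P_\ell$ tends to that of $\mathbb E\,e^{\mathrm i\lambda\|x-y\|T}$. The optimal dominating matrices on the sphere are bounded and do not depend on $\lambda$. Any of their limit points dominates $\mathcal R(\mathbb R^d)$ on $S$. ∎

### A.6 Computing the kernel

**Lemma 9.** *For each family in Theorems 1 and 2, a universal kernel with stretch at most $\sqrt5\,\Lambda(\mathcal K,S)$ is computable in polynomial time.*

*Proof.* It suffices to dominate the extreme kernels $\omega_\lambda$ of Facts 1 and 2. On a layer there are at most $n+1$ of them, and the recurrence computes them. In the other cases each entry satisfies
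$$|\omega_\lambda-\omega_{\lambda'}|\le C|\lambda-\lambda'|\,h,\qquad|\omega_\lambda|\le C(\lambda h)^{-1/2}.$$
On the sphere this is Lemma 6, for degrees of equal parity. On $\mathbb R^d$ it holds with $h=\|x-y\|/\sqrt d$, by the limit in Lemma 8. For Gaussians it holds with $h=\|x-y\|^2$.

For each pair with $h>0$, mark the multiples of $c/(mh)$ up to $Cm^2/h$. Here $h$ may be rounded within a factor of $2$. The marks cut $[0,\infty)$ into $O(m^5)$ intervals. Within one interval, and one parity on the sphere, every entry varies by at most $1/m$. Choose one representative from each such class.

We evaluate the entries of each representative to accuracy $1/m$. If $\lambda h\ge Cm^2$, output $0$. Otherwise the integrand in Fact 1 is $O(m^2\sqrt d)$-Lipschitz in $T$, and a Riemann sum of polynomial size in $\arccos T$ suffices. The degrees have polynomial bit length, and powers are computed by repeated squaring with polynomial precision. Gaussians are evaluated directly.

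Call the resulting symmetric matrices $K_i$. Consider the semidefinite program
$$\min\Big\{\max_xM_{xx}: M\succeq K_i\text{ for all }i\Big\}.$$
An entrywise error of $1/m$ has operator norm at most $1$, so the optimum is at most $\Lambda^2+1$. The matrix $3mI$ is strictly feasible. We can therefore find, in polynomial time, a feasible $M$ of value at most $\Lambda^2+2$. Then $M+2I$ dominates the whole family, and its diagonal is at most $\Lambda^2+4\le5\Lambda^2$. Divide it by its largest diagonal entry. ∎

### A.7 Putting it all together

Suppose the extreme kernels form a regular sequence of order $a\le\lceil\log m\rceil$. Lemmas 1, 2 and 5 give
$$\Lambda^2\le C\log^{10}m\cdot\max_{s>0}\min\big(s^{-1/(2a)},\,sm\big)=C\,m^{1/(2a+1)}\log^{10}m .$$

On the sphere, use Lemma 6 with $a=\min(\frac{d-1}2,\lceil\log m\rceil)$. Then $m^{1/(2a+1)}\le2m^{1/d}$. Lemma 8 transfers this bound to $\mathbb R^d$.

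On a layer, complement all coordinates if necessary so that $p\le n/2$. Then use Lemma 7 with $a=\lceil\log m\rceil$.

Lemma 9 supplies the algorithm in all cases. ∎

## B Proof of Theorem 2

We keep the notation of Appendix A. By Fact 1 and Lemmas 1 and 9, it suffices to fix $\mu$ and dominate all matrices $e^{-t\psi}\circ\rho$, $t>0$, by one matrix of trace $O(\log^2m)$. The case $t=0$ follows by continuity.

### B.1 Imaginary powers of the distance

For real $u$, let $Y_u=\psi^{\mathrm iu}\circ\rho$, with the diagonal set to zero.

**Lemma 10.** $|\Gamma(1-\mathrm iu)|\,\|Y_u\|_1\le C\min\big(\log m,\ \sqrt m\,e^{-|u|}\big)$.

*Proof.* By (4), $\|Y_u\|_1\le\sqrt m\,\|Y_u\|_2\le\sqrt m$. Since $|\Gamma(1-\mathrm iu)|^2=\pi u/\sinh\pi u$, the second bound follows.

For the first, let $W_t$ be a standard Brownian motion in the span of $S$. Let $U_t$ be the diagonal unitary matrix with entries $e^{\mathrm i\langle W_t,x\rangle/\sqrt2}$. Fix $t_*>0$ and consider the martingale
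$$X_t=\mathbb E\big[U_{t_*}\rho\,U_{t_*}^*\mid W_{[0,t]}\big]=U_t\big(e^{-(t_*-t)\psi/2}\circ\rho\big)U_t^*,\qquad 0\le t\le t_* .$$
It satisfies
$$\mathbb E\big[U_{t_*}^*X_{t_*-t}\,U_{t_*}\big]=e^{-t\psi}\circ\rho .$$
Its final value is a rank one projection, so $\|X_{t_*}\|_q=1$.

Take $q=1+1/\log m$, so that $\|\cdot\|_1\le2\|\cdot\|_q$. For $0=t_0<\dots<t_N=t_*$ and $|\theta_k|\le1$, Fact 4 and Jensen's inequality give
$$\Big\|\sum_k\theta_k\big(e^{-t_{k-1}\psi}-e^{-t_k\psi}\big)\circ\rho\Big\|_1\le C\log m .$$
Choose $\theta_k=t_k^{-\mathrm iu}$, refine the partition, and let $t_*\to\infty$. The sum converges entrywise to
$$\Big(\int_0^\infty t^{-\mathrm iu}\,\psi e^{-t\psi}\,dt\Big)\circ\rho=\Gamma(1-\mathrm iu)\,Y_u .\qquad∎$$

### B.2 Putting it all together

The matrix $F_t=1/(1+t\psi)=\int_0^\infty e^{-v}e^{-vt\psi}dv$ is a correlation matrix. It is a mean, because $\psi\circ F_t=(J-F_t)/t$. By Lemmas 2 and 3, one matrix $X'$ of trace $O(\log^2m)$ dominates every $\widetilde F_t$.

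Write $e^{-t\psi}=F_t+g(t\psi)$, where $g(v)=e^{-v}-1/(1+v)$. The Mellin transform of $g$ is
$$\hat g(u)=\int_0^\infty g(v)\,v^{-\mathrm iu}\,\frac{dv}v=\Gamma(-\mathrm iu)\big(1-\Gamma(1+\mathrm iu)\big).$$
In particular, $|\hat g(u)|\le C|\Gamma(1-\mathrm iu)|/(1+|u|)$.

The matrices $\operatorname{Re}Y_u$ and $\operatorname{Im}Y_u$ are real symmetric. Write $|Y|=(Y^2)^{1/2}$ for the matrix absolute value. Since $g(0)=0$, Mellin inversion gives
$$g(t\psi)\circ\rho=\frac1{2\pi}\int\operatorname{Re}\big(\hat g(u)\,t^{\mathrm iu}\,Y_u\big)\,du\preceq\frac1{2\pi}\int|\hat g(u)|\big(|\operatorname{Re}Y_u|+|\operatorname{Im}Y_u|\big)\,du=:X'' .$$
The matrix $X''$ does not depend on $t$. By Lemma 10,
$$\operatorname{tr}X''\le C\int\frac{\min(\log m,\sqrt m\,e^{-|u|})}{1+|u|}\,du\le C\log m\cdot\log(2+\log m).$$
So $X'+X''$ dominates every $e^{-t\psi}\circ\rho$ and has trace $O(\log^2m)$. ∎

## C Proof of Theorem 3

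We list the points in lexicographic order before running the algorithm. The universal kernel $k_S$ then depends only on the set $S$.

**Features.** Given $x$, put $z_m=x$ and $S=\{z_1,\dots,z_m\}$. Let $K$ be the $m\times m$ Gram matrix of $k_S$, with repetitions kept. Let $Z=\{1,\dots,m-1\}$, and define
$$\Phi(x)=(K_{Z,Z}+I)^{-1}K_{Z,m}.$$

Fix $f\in\mathcal J_{\mathcal K}(B)$. Its vector of values is $\mathbf f=K^{1/2}w$ with $\|w\|\le\Lambda_mB$. Let $e_i$ be the error made when the same rule predicts $f(z_i)$ from the other $m-1$ values. The block inversion formula gives
$$e_i=\frac{((K+I)^{-1}\mathbf f)_i}{((K+I)^{-1})_{ii}} .$$
The denominator is at least $1/(K_{ii}+1)\ge1/2$, and $\|(K+I)^{-1}K^{1/2}\|_{\rm op}\le1/2$. Hence $\sum_ie_i^2\le\Lambda_m^2B^2$. The $e_i$ are identically distributed, so $\mathbb E\,e_m^2\le\Lambda_m^2B^2/m$.

**Learning.** Draw $t$ uniformly from $\{1,\dots,m\}$. Given a test point, insert it at position $t$ among $m-1$ training examples, and compute $k_S$ for these $m$ points. Run online gradient descent in $H_{k_S}(\Lambda_mB)$ on the first $t-1$ examples, and predict with the current iterate.

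The expected risk equals the expected average loss of a full online run on $m$ independent examples. In such a run the regret is at most $L\Lambda_mB\sqrt m$, by the standard analysis of [Zin03] with a constant step size. The restriction to $S$ of every $f\in\mathcal J_{\mathcal K}(B)$ is an admissible comparator. Dividing by $m$ proves the claim. ∎

## D Proof of Theorem 4

In the first two parts, $M$ dominates the family and has diagonal at most $\Lambda^2$. Note that $\Lambda\ge1$.

**Part 1.** Let $A=4m$ and $x_i=A^i$ for $1\le i\le m$. Let $\mathbf 1_j$ be the indicator of the first $j$ points. The Gaussian with $\lambda=A^{-2j-1}$ is entrywise within $1/m$ of $\mathbf 1_j\mathbf 1_j^\top+\sum_{i>j}e_ie_i^\top$. Hence $\mathbf 1_j\mathbf 1_j^\top\preceq M+I$.

The triangular matrix with columns $\mathbf 1_j$ can therefore be written as $(M+I)^{1/2}W$, where the columns of $W$ have norm at most $1$. Its trace norm is at most $m\sqrt{\Lambda^2+1}$. Its singular values are $1/\big(2\sin\frac{(2k-1)\pi}{4m+2}\big)$ for $1\le k\le m$, and they sum to at least $cm\log m$. Thus $\Lambda\ge c\log m$.

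**Part 2.** By Lemma 8 it suffices to treat $\mathbb R^d$. Adding points cannot decrease the stretch, so we may assume that $m=R^d$ and take $S=\{1,\dots,R\}^d$.

For $\theta\in[-\pi,\pi]^d$, let $v_\theta=m^{-1/2}(e^{\mathrm i\langle\theta,x\rangle})_{x\in S}$. With normalized Lebesgue measure,
$$\int v_\theta^*Mv_\theta\,d\theta=\frac{\operatorname{tr}M}m\le\Lambda^2 .$$
For the extreme kernel $\omega_\lambda$, the function $\theta\mapsto v_\theta^*\omega_\lambda v_\theta$ is the density of $\lambda\xi+\zeta$ modulo $2\pi$. Here $\xi$ is a uniform unit vector, and the coordinates of $\zeta$ are independent with the Fejér density.

That density is at most $\pi^2/(Ru^2)$ at $u$, so $\Pr[|\zeta_1|>u]\le\pi/(Ru)$. With probability at least $1/2$, therefore, $\|\zeta\|\le\delta:=2\pi d^{3/2}/R$.

Take $\lambda=3\delta,6\delta,\dots$ up to $1$. The shells $\{\theta:|\,\|\theta\|-\lambda|\le\delta\}$ are disjoint. Since $M\succeq\omega_\lambda$, each contributes at least $1/2$ to the integral. Hence
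$$\Lambda^2\ge\max\big(1,\tfrac12\lfloor1/(3\delta)\rfloor\big)\ge c\,d^{-3/2}m^{1/d}.$$

**Part 3.** A spherical harmonic $Y$ of degree $\ell$ and unit $L^2$ norm has norm $\sqrt{D_\ell}$ for the kernel $P_\ell$. If $D_\ell\epsilon^2\le1/2$, its projection onto the span of the features has expected squared norm at least $1/2$. Sum over an orthonormal basis of these harmonics. The number of features is at least
$$\frac12\sum_{\ell:\,D_\ell\le1/(2\epsilon^2)}D_\ell .$$
Since $D_\ell\asymp_d(\ell+1)^{d-1}$, this is $\Omega_d(\epsilon^{-2d/(d-1)})$.

**Part 4.** Consider the points $10^{-i}$, $i\ge1$. By Ramsey's theorem there are indices $i_1<\dots<i_m$ for which all off-diagonal values of the given kernel lie within $1/m$ of one number $b\in[-1,1]$. Let $K$ be its Gram matrix on these points. Let $\alpha$ equal $-1$ on the first half and $+1$ on the second. Then
$$\alpha^\top K\alpha=\alpha^\top(K-bJ)\alpha\le3m .$$

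The function $f(x)=\exp(-3\cdot100^{\,i_{m/2}}x^2)$ has norm $1$ for a Gaussian kernel. It is below $0.05$ on the first half and above $0.97$ on the second. If the given kernel has stretch $\Lambda$ on these points, then
$$(0.46\,m)^2\le\langle\alpha,f\rangle^2\le\Lambda^2\,\alpha^\top K\alpha\le3m\Lambda^2 .$$
Thus $\Lambda\ge\sqrt m/4$. ∎
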